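# Sharp Causal Bounds for the Witness Protection Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Witness Protection Program of Silva and Evans bounds an average causal effect using a covariate that is only approximately an instrumental variable. Its algebraic constraints are valid but not tight. We derive the complete system of constraints as an explicit function of the relaxation parameters. For a binary witness there are three families of inequalities, which in the regular case are exactly the 84 facets of the underlying polytope. From them we obtain sharp bounds for every choice of the five parameters, with closed forms in two regimes. For a witness with $K$ levels the number of facets can be exponential, yet a linear program of size $O(K^3)$ still gives sharp bounds. The earlier intervals can be wider than the sharp ones by an arbitrarily large factor.

## 1. Contribution

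We determine exactly what the assumptions of the Witness Protection Program (WPP) imply about the average causal effect (ACE) of a binary treatment $X$ on a binary outcome $Y$,

$$\mathrm{ACE}=P(Y=1\mid do(X=1))-P(Y=1\mid do(X=0)).\tag{1}$$

WPP (Silva and Evans, 2014) uses a covariate $W$, the *witness*, as an imperfect instrumental variable (IV). The witness may affect $Y$ directly and may be associated with a hidden confounder $U$. Free parameters limit both departures, as well as the influence of $U$ on $X$ and $Y$.

The main theorems of Silva and Evans, in their Section 4.1, list algebraic constraints implied by this model. They point out that the list is not tight. The obstacle they identify is that the vertices of the relevant polytope change with the parameters and the data, so they can compute it only numerically, one instance at a time.

We give a single algebraic description of that polytope, valid for all parameter values, and show that it cannot be shortened. We also link it exactly to the observed distribution. This second step improves on the fully numerical version of WPP, which uses a relaxed link.

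Section 2 states the model and reviews related work. Section 3 contains the main results, including an extension to witnesses with any finite number of levels. Section 4 derives closed forms and measures the improvement. All proofs are in Appendix A.

## 2. Background: Witnesses, Relaxations and Existing Bounds

WPP looks for a witness $W$ and a covariate set $\mathbf Z$ such that $W$ and $Y$ are dependent given $\mathbf Z$, but nearly independent given $\mathbf Z$ and $X$. We condition throughout on one value of $\mathbf Z$. No assumption connects different values, so sharp conditional bounds average to sharp unconditional bounds. We do not assume $W\perp\!\!\!\perp Y\mid X$ unless we say so.

The observed distribution is described by

$$p_w=P(W=w),\qquad d_{xw}=P(X=x\mid W=w),\qquad \mu_{xw}=P(Y=1\mid X=x,W=w),$$

where all $p_w$ and $d_{xw}$ are positive. The latent variable $U$ has an arbitrary state space, and

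$$\delta^\star_{x.w}=P(X=x\mid w,U),\qquad \eta^\star_{xw}=P(Y=1\mid x,w,U),\qquad \zeta^\star_{yx.w}=P(Y=y,X=x\mid w,U).$$

Averaging $(\zeta^\star_{yx.w},\eta^\star_{xw})$ over $P(U\mid W=w)$ gives $(\zeta_{yx.w},\eta_{xw})$. Averaging over $P(U)$ gives $(\kappa_{yx.w},\omega_{xw})$. Thus $\zeta$ is observed, and $\mathrm{ACE}=\sum_w p_w(\eta_{1w}-\eta_{0w})$.

Let $\epsilon_W,\epsilon_X,\epsilon_Y\in[0,1]$ and $0\le\underline\beta\le1\le\bar\beta$. The WPP assumptions are that, for all $x,w,\tilde w$,

$$|\eta^\star_{xw}-\eta^\star_{x\tilde w}|\le\epsilon_W,\tag{2}$$

$$|\eta^\star_{xw}-\mu_{xw}|\le\epsilon_Y,\tag{3}$$

$$|\delta^\star_{x.w}-d_{xw}|\le\epsilon_X,\tag{4}$$

$$\underline\beta P(U)\le P(U\mid W=w)\le\bar\beta P(U).\tag{5}$$

We call $\eta$ *attainable* if it comes from a model that satisfies (2)–(5) and reproduces $P(W,X,Y)$. An ACE interval is *sharp* if it consists exactly of the attainable values. We take $\epsilon_X>0$, since otherwise $\eta_{xw}=\mu_{xw}$.

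Let $\mathcal P$ be the set of all $(\kappa,\omega)$ allowed by (2)–(4), with $d$ and $\mu$ treated as constants. Following Dawid (2003) and Ramsahai (2012), Silva and Evans compute $\mathcal P$ numerically for binary $W$. Their three theorems describe a larger set symbolically. In both cases they connect $(\kappa,\omega)$ to the data through

$$\underline\beta\kappa_{yx.w}\le\zeta_{yx.w}\le\bar\beta\kappa_{yx.w},\qquad \underline\beta\omega_{xw}\le\eta_{xw}\le\bar\beta\omega_{xw}.\tag{6}$$

The standard IV model is the case $\epsilon_W=0$, $\epsilon_X=\epsilon_Y=\underline\beta=\bar\beta=1$. Its sharp bounds are due to Balke and Pearl (1997). Richardson and Robins (2014), Song et al. (2024) and Boushehrian et al. (2026) treat larger state spaces. Ramsahai (2012) allows (2) at fixed numerical values of $\epsilon_W$.

Recent work obtains sharp bounds under other relaxations. Diegert et al. (2026) weaken the independence of the instrument and the potential outcomes, and solve linear programs. Duarte (2026) limits the proportion of units that violate an assumption, whereas (2) limits the size of the violation at every value of $U$. Olivas-Martinez and Tchetgen Tchetgen (2026) combine a valid instrument with limits on treatment selection. Zhang et al. (2025) limit the influence of a confounder on both treatment and outcome, without an instrument. None of these models imposes (2)–(5) together, and we are not aware of an earlier complete symbolic description of $\mathcal P$.

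## 3. Tight Algebraic Bounds

The approach has three parts: (i) push each treatment probability to an end of its range; (ii) characterize the possible outcome means when the joint distribution of these ends is fixed; (iii) eliminate that distribution.

By (4), $\delta^\star_{x.w}$ lies between $l_{xw}=\max(d_{xw}-\epsilon_X,0)$ and $h_{xw}=\min(d_{xw}+\epsilon_X,1)$. The length $\Delta_w=h_{xw}-l_{xw}$ is positive and does not depend on $x$. By (3), $\eta^\star_{xw}$ lies between $L^\circ_{xw}=\max(\mu_{xw}-\epsilon_Y,0)$ and $H^\circ_{xw}=\min(\mu_{xw}+\epsilon_Y,1)$. Assumption (2) tightens these limits to

$$L_{xw}=\max\{L^\circ_{xw},\ \max_{\tilde w}L^\circ_{x\tilde w}-\epsilon_W\},\qquad H_{xw}=\min\{H^\circ_{xw},\ \min_{\tilde w}H^\circ_{x\tilde w}+\epsilon_W\}.\tag{7}$$

We assume $L_{xw}\le H_{xw}$, as otherwise no model exists. The limits are *regular* if, for all $x$ and $w\ne\tilde w$,

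$$|L_{xw}-L_{x\tilde w}|<\epsilon_W,\qquad |H_{xw}-H_{x\tilde w}|<\epsilon_W,\qquad H_{xw}-L_{x\tilde w}>\epsilon_W.$$

For example, they are regular if $W\perp\!\!\!\perp Y\mid X$ and $0<\epsilon_W<\min(H_{xw}-L_{xw})$, and they remain so under small perturbations. Regularity is used only to count facets.

For a binary value $i$, write $i'=1-i$. On vectors with $\sum_{y,x}\kappa_{yx.w}=1$ for every $w$, we make the invertible affine change of coordinates

$$a_w(x)=\frac{\kappa_{0x.w}+\kappa_{1x.w}-l_{xw}}{\Delta_w},\quad m_{xw}(x)=\frac{\kappa_{1x.w}-l_{xw}\omega_{xw}}{\Delta_w},\quad m_{xw}(x')=\frac{h_{xw}\omega_{xw}-\kappa_{1x.w}}{\Delta_w}.\tag{8}$$

Notice that $a_w(0)+a_w(1)=1$. Define the slacks

$$\overline s_{xw}(i)=H_{xw}a_w(i)-m_{xw}(i),\qquad \underline s_{xw}(i)=m_{xw}(i)-L_{xw}a_w(i).$$

An argument $S\subseteq\{0,1\}$ in place of $i$ denotes the sum over $i\in S$.

### 3.1 The Complete Set of Constraints

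Let $W$ be binary. Put $g_{xw}=\max(H_{xw}-L_{xw'}-\epsilon_W,0)$ and

$$c_x(i,j)=\min\left\{\frac{\overline s_{x0}(i)+\underline s_{x1}(j)}{g_{x0}},\ \frac{\underline s_{x0}(i)+\overline s_{x1}(j)}{g_{x1}}\right\}.$$

A ratio with denominator zero is read as $+\infty$. The first theorem gives the constraints, and the second shows that they are minimal.

**Theorem 1.** *A vector $(\kappa,\omega)$ with $\sum_{y,x}\kappa_{yx.w}=1$ belongs to $\mathcal P$ if and only if, for all $x,w,i,j\in\{0,1\}$ and all non-empty $S,T\subseteq\{0,1\}$,*

$$a_w(i)\ge0,\qquad \overline s_{xw}(i)\ge0,\qquad \underline s_{xw}(i)\ge0,\tag{9}$$

$$\overline s_{xw}(S)+\underline s_{xw'}(T)\ \ge\ g_{xw}\{a_w(S)+a_{w'}(T)-1\},\tag{10}$$

$$c_0(i,j)+c_1(i,j')\ge a_0(i),\qquad c_0(i,j)+c_1(i',j)\ge a_1(j).\tag{11}$$

*Every point of $\mathcal P$ is generated by a latent variable with at most four states.*

Expanding the minima turns each of the eight conditions in (11) into at most four linear inequalities.

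**Theorem 2.** *If the limits are regular, $\mathcal P$ has dimension 10 and exactly 84 facets. They are the 16 slack inequalities in (9), the 36 inequalities in (10) and the 32 linear inequalities in (11).*

Every constraint that is valid on $\mathcal P$ follows from (9)–(11), including those of Silva and Evans. Family (9) consists of McCormick (1976) inequalities, such as the average of $(H_{xw}-\eta^\star_{xw})(\delta^\star_{x.w}-l_{xw})\ge0$. The first theorem of Silva and Evans uses such products with one of the two limits replaced by 0 or 1. Family (10) connects the two levels of $W$, and its case $S=T=\{0,1\}$ gives $|\omega_{x0}-\omega_{x1}|\le\epsilon_W$. Family (11) connects the two treatments.

### 3.2 Linking the Constraints to the Observed Distribution

If $\underline\beta=1$ or $\bar\beta=1$, then (5) forces $W\perp\!\!\!\perp U$. In that case $\eta$ is attainable exactly when $(\zeta,\eta)\in\mathcal P$. Otherwise (6) can lose information, because it rescales each coordinate separately. To replace it, let

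$$\pi_0=\max(\underline\beta p_1,\,1-\bar\beta p_0),\qquad \pi_1=\min(\bar\beta p_1,\,1-\underline\beta p_0),$$

$$\lambda=\frac{p_1-\pi_0}{\pi_1-\pi_0},\qquad \lambda_0=\frac{\lambda(1-\pi_1)}{p_0},\qquad \lambda_1=\frac{\lambda\pi_1}{p_1}.$$

**Theorem 3.** *Let $W$ be binary and $\underline\beta<1<\bar\beta$. Then $\eta$ is attainable if and only if there are two points $(\kappa^0,\omega^0)$ and $(\kappa^1,\omega^1)$ of $\mathcal P$ such that, for all $y,x,w$,*

$$\zeta_{yx.w}=(1-\lambda_w)\kappa^0_{yx.w}+\lambda_w\kappa^1_{yx.w},\qquad \eta_{xw}=(1-\lambda_w)\omega^0_{xw}+\lambda_w\omega^1_{xw}.\tag{12}$$

*Eight latent states suffice.*

For every choice of the five parameters, the sharp ACE bounds are therefore the optima of a linear program with at most 20 unknowns and explicit coefficients. The observed distribution falsifies the model exactly when this program is infeasible. No conversion between representations of a polytope is needed.

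### 3.3 Witnesses with More Than Two Levels

Now let $W\in\{0,\dots,K-1\}$. Enumerating vertices would involve $2^K$ combinations of treatment probabilities alone. We avoid this by recording, for each $x$, only the position $\theta_x$ of a window of length $\epsilon_W$ that contains all the $\eta^\star_{xw}$. Define

$$\Theta_x=[\max_wL_{xw}-\epsilon_W,\ \min_wH_{xw}],\qquad \mathcal J_{xw}(\theta_x)=[\max(L_{xw},\theta_x),\ \min(H_{xw},\theta_x+\epsilon_W)].$$

Let $G_x$ consist of the endpoints of $\Theta_x$ and those numbers $L_{xw}$ and $H_{xw}-\epsilon_W$ that lie in $\Theta_x$. Put $D_{xw}(x)=h_{xw}$ and $D_{xw}(x')=l_{xw}$.

**Theorem 4.** *(a) The vector $\eta$ is attainable if and only if there are numbers $\nu_{w\theta i}\ge0$ and $n_{xw\theta i}\in\nu_{w\theta i}\,\mathcal J_{xw}(\theta_x)$, for $\theta\in G_0\times G_1$ and $i\in\{0,1\}$, such that*

$$\begin{gathered}\sum_{\theta,i}D_{xw}(i)\nu_{w\theta i}=d_{xw},\qquad \sum_{\theta,i}D_{xw}(i)n_{xw\theta i}=\zeta_{1x.w},\qquad \sum_{\theta,i}n_{xw\theta i}=\eta_{xw},\\ \underline\beta Q_\theta\le\nu_{w\theta0}+\nu_{w\theta1}\le\bar\beta Q_\theta,\qquad\text{where } Q_\theta=\sum_{\tilde w,i}p_{\tilde w}\nu_{\tilde w\theta i}.\end{gathered}\tag{13}$$

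*This linear system has at most $6K(2K+2)^2$ auxiliary unknowns, and at most $96K$ if $W\perp\!\!\!\perp Y\mid X$.*

*(b) If the limits are regular and the numbers $H_{1w}$ are distinct, $\mathcal P$ has at least $3^{K-1}-1$ facets.*

Part (a) gives sharp ACE bounds in polynomial time. Part (b) shows that, in general, a linear description of $\mathcal P$ of polynomial size must use auxiliary unknowns.

## 4. Closed Forms and the Role of the Relaxation Parameters

### 4.1 Unrestricted Treatment Selection

Let $W$ be binary, and define

$$\overline o_{xw}=d_{xw}(H_{xw}-\mu_{xw}),\qquad \underline o_{xw}=d_{xw}(\mu_{xw}-L_{xw}),\qquad e_x=d_{x0}+d_{x1}-1,$$

$$C_x=\min_w\frac{\overline o_{xw}+\underline o_{xw'}}{g_{xw}},\qquad t_x=\min\{d_{x0},\ d_{x1},\ C_x,\ C_{x'}+e_x\}.$$

**Theorem 5.** *Let $\epsilon_X=\underline\beta=\bar\beta=1$, with $\epsilon_W$ and $\epsilon_Y$ arbitrary. A compatible model exists if and only if $\overline o_{xw}\ge0$, $\underline o_{xw}\ge0$ and $C_x\ge e_x$ for all $x,w$. In that case the sharp bounds on $\eta_{xw}$ are*

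$$\eta^+_{xw}=H_{xw}-\max\{\overline o_{xw},\ \ g_{xw}d_{xw'}-\underline o_{xw'},\ \ \overline o_{xw}-\underline o_{xw'}+g_{xw}(d_{xw'}-t_x)\},$$

$$\eta^-_{xw}=L_{xw}+\max\{\underline o_{xw},\ \ g_{xw'}d_{xw'}-\overline o_{xw'},\ \ \underline o_{xw}-\overline o_{xw'}+g_{xw'}(d_{xw'}-t_x)\},$$

*and the sharp ACE interval is $\big[\sum_wp_w(\eta^-_{1w}-\eta^+_{0w}),\ \sum_wp_w(\eta^+_{1w}-\eta^-_{0w})\big]$.*

For instance, take $\epsilon_Y=1$, which is the model of Ramsahai (2012). Compatibility becomes $\zeta_{1x.w}+\zeta_{0x.w'}\le1+\epsilon_We_x$, an extension of the instrumental inequality of Pearl (1995). Substituting for $t_x$ and dropping dominated terms gives

$$\eta^-_{xw}=\max\begin{cases}\zeta_{1x.w}\\ \zeta_{1x.w'}-\epsilon_Wd_{xw'}\\ \zeta_{1x.w'}-\zeta_{0x.w}+\epsilon_W(d_{xw}-d_{xw'})\\ \zeta_{1x.w}+\zeta_{1x'.w}-\zeta_{0x.w'}-\zeta_{1x'.w'}-\epsilon_Wd_{x'w}\\ \zeta_{1x.w'}+\zeta_{1x'.w'}-\zeta_{0x.w}-\zeta_{1x'.w}-\epsilon_Wd_{x'w}.\end{cases}$$

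At $\epsilon_W=0$ this is the Balke–Pearl bound. The third theorem of Silva and Evans gives the last two terms with $2\epsilon_W$ in place of $\epsilon_W$.

### 4.2 Weak Confounding

The next result holds for any $K$ and any $\underline\beta,\bar\beta$. Put $b_{xw}=\epsilon_X\epsilon_Y/(d_{xw}+\epsilon_X)$.

**Proposition 6.** *The ACE lies in the interval*

$$\sum_wp_w(\mu_{1w}-\mu_{0w})\ \pm\ \sum_wp_w(b_{0w}+b_{1w}).\tag{14}$$

*Suppose that $\epsilon_X\le d_{xw}$ and $\epsilon_Y\le\min(\mu_{xw},1-\mu_{xw})$ for all $x,w$. Then (14) is sharp whenever $\epsilon_W\ge|\mu_{xw}-\mu_{x\tilde w}|+2|b_{xw}-b_{x\tilde w}|$ for all $x,w,\tilde w$. This last condition holds if $W\perp\!\!\!\perp Y\mid X$ and $\epsilon_W\ge\epsilon_Y$.*

Within one level of $W$, this is a product bound of the kind studied by Zhang et al. (2025). The additional point is that it can be attained at all levels at once under (2) and (5). It lets us assess the default choice of Silva and Evans, in which the three $\epsilon$ parameters are equal.

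**Corollary 7.** *Let $W$ be binary and $W\perp\!\!\!\perp Y\mid X$. Write $\mu_x=\mu_{xw}$ and $\rho=\min_{x,w}\{d_{xw},\mu_x,1-\mu_x\}$, and let $\epsilon_W=\epsilon_X=\epsilon_Y=k$ with $0<k<\rho$. The sharp ACE interval does not depend on $\underline\beta,\bar\beta$ and has width at most $4k^2/\rho$. The interval obtained by optimizing exactly over the three theorems of Silva and Evans has width at least $4\rho k$.*

The ratio of the two widths is thus unbounded as $k\to0$.

The exact link can also change a conclusion. Take $p_1=0.5$, $d_{10}=0.3$, $d_{11}=0.7$, $\mu_0=0.4$ and $\mu_1=0.6$. Use the parameters of their influenza study: $k=0.2$, $\underline\beta=0.9$ and $\bar\beta=1.1$. By (14), the sharp interval is $[0.076,0.324]$ to three decimals. Under (6), one may take $\kappa=\zeta$, take either extremal $\omega$, and then multiply each $\omega_{xw}$ by $0.9$ or $1.1$. The interval of the fully numerical WPP therefore contains $[-0.024,0.424]$, and leaves the sign of the effect undetermined.

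## 5. Conclusion

The WPP model has an exact algebraic description, so symbolic bounds need not be looser than numerical ones. For general parameters the sharp ACE bounds are the optima of a small explicit linear program. We have reduced them to formulas only in the regimes of Section 4.

Our results concern population bounds. They can be evaluated at each posterior draw of the observed distribution in the Bayesian procedure of Silva and Evans. Non-binary treatments and outcomes are left for future work.

## Appendix A. Proofs

We write $\epsilon=\epsilon_W$ and $r_+=\max(r,0)$, and refer to the quantities indexed by $x$ as *arm* $x$. Assumptions (2) and (3) say that $(\eta^\star_{xw})_w$ belongs to

$$\mathcal H_x=\{z:\ L_{xw}\le z_w\le H_{xw},\ \ |z_w-z_{\tilde w}|\le\epsilon\ \text{ for all }w,\tilde w\}.$$

By (7), both $(L_{xw})_w$ and $(H_{xw})_w$ lie in $\mathcal H_x$. For binary $W$ this implies

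$$g_{xw}\le\min(H_{x0}-L_{x0},\ H_{x1}-L_{x1}).\tag{15}$$

Given $U$, draw independent binary variables $A_w$ with $P(A_w=x\mid U)=(\delta^\star_{x.w}-l_{xw})/\Delta_w$. Then $E[D_{xw}(A_w)\mid U]=\delta^\star_{x.w}$, and (8) becomes

$$a_w(i)=P(A_w=i),\qquad m_{xw}(i)=E[\mathbf 1(A_w=i)\,\eta^\star_{xw}].$$

A *pure point* is specified by $A\in\{0,1\}^K$ and $z_x\in\mathcal H_x$ for $x=0,1$. Its coordinates are $a_w(i)=\mathbf 1(A_w=i)$ and $m_{xw}(i)=\mathbf 1(A_w=i)z_{xw}$. We have just shown that every element of $\mathcal P$ is an average of pure points. Conversely, any such average is generated by $\delta^\star_{x.w}=D_{xw}(A_w)$ and $\eta^\star_{xw}=z_{xw}$. Hence $\mathcal P$ is the convex hull of the pure points, and is a polytope.

**Proof of Theorem 1.** We first prove necessity. The inequalities (9) hold at every pure point. Fix $x,w,S,T$, and at a pure point write

$$I=\mathbf 1(A_w\in S),\quad J=\mathbf 1(A_{w'}\in T),\quad u=H_{xw}-z_{xw},\quad v=z_{xw'}-L_{xw'}.$$

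Since $u\ge0$, $v\ge0$ and $u+v\ge g_{xw}$,

$$\phi:=Iu+Jv-g_{xw}IJ\ge0.\tag{16}$$

Let $q$ be the distribution of $(A_0,A_1)$. Averaging (16) gives, for all $S,T\subseteq\{0,1\}$,

$$\overline s_{x0}(S)+\underline s_{x1}(T)\ge g_{x0}\,q(S\times T),\qquad \underline s_{x0}(S)+\overline s_{x1}(T)\ge g_{x1}\,q(S\times T).\tag{17}$$

As $q(S\times T)\ge a_0(S)+a_1(T)-1$, we obtain (10). For singletons, (17) gives $q_{ij}\le c_x(i,j)$. Adding the two cells of a row or a column gives (11).

Sufficiency takes three steps. The first eliminates an unobserved joint probability, in the manner of Fine (1982). The second uses the level-set argument familiar from polymatroids (Edmonds, 1970).

**Step 1.** *There is a distribution $q$ with marginals $a_0,a_1$ that satisfies (17) for both arms.*

Put $c(i,j)=\min_xc_x(i,j)\ge0$. Real $2\times2$ tables with these marginals are parameterized by $q_{11}$. Each condition $0\le q_{ij}\le c(i,j)$ confines $q_{11}$ to a non-empty interval. The four intervals have a common point if every two of them meet.

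For opposite cells, $q_{ij}-q_{i'j'}=a_0(i)+a_1(j)-1$. Their intervals meet if this number lies in $[-c(i',j'),c(i,j)]$. This follows from (10) with singleton sets.

For cells in one row, $q_{ij}+q_{ij'}=a_0(i)\ge0$. Their intervals meet if $c(i,j)+c(i,j')\ge a_0(i)$. If the two minima come from different arms, this is (11). Suppose they are finite and come from the same arm $x$. There are three cases.

- If both denominators are $g_{x0}$, the sum is $\{2\overline s_{x0}(i)+\underline s_{x1}(\{0,1\})\}/g_{x0}$. This is at least $a_0(i)$ by (9) and (10).
- If both are $g_{x1}$, the sum is $\{2\underline s_{x0}(i)+\overline s_{x1}(\{0,1\})\}/g_{x1}$, and the same argument applies.
- If there is one of each, the sum is at least $\{\overline s_{x0}(i)+\underline s_{x0}(i)\}/\max_wg_{xw}$. The numerator equals $(H_{x0}-L_{x0})a_0(i)$, so (15) applies.

Columns are symmetric. We thus obtain a distribution $q$ satisfying (17) for singletons. If $S$ or $T$ is empty, (17) follows from (9). In the remaining cases one of them is $\{0,1\}$, and (17) is (10).

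**Step 2.** *For each arm $x$ there are points $z^{ij}\in\mathcal H_x$ with*

$$\sum_jq_{ij}z^{ij}_0=m_{x0}(i),\qquad \sum_iq_{ij}z^{ij}_1=m_{x1}(j).$$

Drop the index $x$, and let $M(\alpha,\gamma)=\max_{z\in\mathcal H}(\alpha z_0-\gamma z_1)$. The vectors $m$ that have such a representation form a compact convex set. By separation, it suffices to prove that for all real $\alpha_0,\alpha_1,\gamma_0,\gamma_1$,

$$\sum_i\alpha_im_0(i)-\sum_j\gamma_jm_1(j)\le\sum_{i,j}q_{ij}M(\alpha_i,\gamma_j).\tag{18}$$

The inequalities defining $\mathcal H$ have normals $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Hence $M$ is linear on each of the six closed cones cut out by the lines $\alpha=0$, $\gamma=0$ and $\alpha=\gamma$. It follows that

$$M(\alpha,\gamma)=\int_0^\infty\big\{M(\mathbf 1_{\alpha>r},\mathbf 1_{\gamma>r})+M(-\mathbf 1_{\alpha<-r},-\mathbf 1_{\gamma<-r})\big\}\,dr,$$

because the arguments on the right lie in a common cone with $(\alpha,\gamma)$ and integrate to it. The left side of (18) decomposes in the same way. So it is enough to check (18) for $(\alpha_i,\gamma_j)=\pm(\mathbf 1_{i\in S},\mathbf 1_{j\in T})$.

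We have $M(1,0)=H_0$, $M(0,1)=-L_1$ and $M(1,1)=H_0-L_1-g_0$. These values are attained at $(H_0,H_1)$, $(L_0,L_1)$ and $(H_0-g_0,L_1)$ respectively. With the plus sign, (18) therefore reads

$$m_0(S)-m_1(T)\le H_0a_0(S)-L_1a_1(T)-g_0\,q(S\times T).$$

This is the first inequality of (17). Likewise $M(-1,0)=-L_0$, $M(0,-1)=H_1$ and $M(-1,-1)=H_1-L_0-g_1$, so the minus sign gives the second.

**Step 3.** *Four latent states generate the given vector.*

Let $U=(A_0,A_1)$ have distribution $q$. In state $(i,j)$, use the point $z^{ij}$ from Step 2 for each arm. This mixture of four pure points has coordinates $(a,m)$. ∎

**Proof of Theorem 2.** For any $K$, an affine function of $(a,m)$ takes the form

$$f=f_0+\sum_w\alpha_wA_w+\sum_{x,w}\psi_{xw}(A_w)\,z_{xw}\tag{19}$$

on pure points. We call the numbers $\psi_{xw}(i)$ its *slopes*. Under regularity, the midpoint of $(L_{xw})_w$ and $(H_{xw})_w$ is interior to $\mathcal H_x$. So only the zero function vanishes at all pure points, and $\mathcal P$ has dimension $5K$. A non-trivial valid inequality $F\ge0$ then defines a facet if every $f$ vanishing at the pure zeros of $F$ is a multiple of $F$. We verify this for each family, with $K=2$.

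For (9), take $F=\mathbf 1(A_w=i)(H_{xw}-z_{xw})$. Since $f$ vanishes whenever $A_w\ne i$, it equals $\mathbf 1(A_w=i)$ times an affine function of $(z_{0w},z_{1w})$. That function vanishes when $z_{xw}=H_{xw}$, so $f$ is a multiple of $F$. Lower slacks are symmetric.

Next consider the zeros of $\phi$ in (16). In cells $(A_0,A_1)$ where $(I,J)$ equals $(1,1)$, $(1,0)$ or $(0,1)$, they form the edge of $\mathcal H_x$ given by $u+v=g_{xw}$, $u=0$ or $v=0$ respectively. Regularity gives these edges positive length. If $f$ is constant along them, then

- $\psi_{xw}(i)=-\psi_{xw'}(j)$ for $i\in S$ and $j\in T$;
- $\psi_{xw'}(j)=0$ for $j\notin T$;
- $\psi_{xw}(i)=0$ for $i\notin S$.

So the slopes of $f$ in arm $x$ are a multiple of those of $\phi$.

For (10), $F=\phi+g_{xw}(1-I)(1-J)$. It has zeros in the three or four cells with $I+J\ge1$, and arm $x'$ is unrestricted there. Thus the slopes of $f$ in arm $x'$ vanish. After subtracting a multiple of $F$, all slopes vanish. What remains is affine in $(A_0,A_1)$ and zero on at least three cells, so it is zero.

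For (11), $F=\tilde\phi_0+\tilde\phi_1$, where $\tilde\phi_x$ is a function (16) for arm $x$ divided by its coefficient $g_{xw}$. Here the two products $IJ$ indicate adjacent cells. There are zeros of $F$ in all four cells. For suitable $\tau_0,\tau_1$, the function $f-\tau_0\tilde\phi_0-\tau_1\tilde\phi_1$ depends only on the cell, and is therefore zero. The monomial $A_0A_1$ has opposite non-zero coefficients in $\tilde\phi_0$ and $\tilde\phi_1$, and is absent from (19). Hence $\tau_0=\tau_1$.

The 84 inequalities have different sign patterns of slopes, so the facets are distinct. Finally, $a_w(i)\ge0$ follows by adding two slacks, since $H_{xw}>L_{xw}$. By Theorem 1 there are no other facets. ∎

**Proof of Theorem 3.** We reduce the dependence of $W$ on $U$ to its extreme values, a device used for Bell experiments by Pütz et al. (2014). Let $\pi(U)=P(W=1\mid U)$. The density of $P(U\mid W=w)$ with respect to $P(U)$ is $P(W=w\mid U)/p_w$. So (5) is equivalent to $\pi_0\le\pi(U)\le\pi_1$. Also $\pi_0<p_1<\pi_1$, so $0<\lambda<1$.

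Given a model, put $r(U)=(\pi(U)-\pi_0)/(\pi_1-\pi_0)\in[0,1]$. Then $E[r(U)]=\lambda$ and

$$\frac{P(W=w\mid U)}{p_w}=(1-\lambda_w)\frac{1-r(U)}{1-\lambda}+\lambda_w\frac{r(U)}{\lambda}.$$

The two fractions on the right are probability densities with respect to $P(U)$. Averaging $(\zeta^\star,\eta^\star)$ under them gives two points of $\mathcal P$ that satisfy (12).

Conversely, let $B$ be Bernoulli with mean $\lambda$. Given $B=b$, draw a four-state variable $U'$ generating $(\kappa^b,\omega^b)$. Set $U=(B,U')$ and $P(W=1\mid U)=\pi_B$. Then (2)–(5) hold, $P(W=1)=p_1$, $P(B=1\mid W=w)=\lambda_w$ and $U'\perp\!\!\!\perp W\mid B$. By (12), this model yields $(\zeta,\eta)$. ∎

**Proof of Theorem 4.** *(a)* For $\theta_x\in\Theta_x$, the intervals $\mathcal J_{xw}(\theta_x)$ are non-empty and their product over $w$ lies in $\mathcal H_x$. Their endpoints are affine in $\theta_x$ between consecutive points of $G_x$.

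Given a model, let $\theta^\star_x=\min_w\eta^\star_{xw}$. Then $\theta^\star_x\in\Theta_x$, and $\eta^\star_{xw}$ is a convex combination of the endpoints of $\mathcal J_{xw}(\theta^\star_x)$. Round $\theta^\star_x$ at random to a neighbouring point $\theta_x\in G_x$, with $E[\theta_x\mid U]=\theta^\star_x$. Take $\theta$, the variables $A_w$ and $W$ to be mutually independent given $U$. Let $\tilde\eta_{xw}$ be the same convex combination of the endpoints of $\mathcal J_{xw}(\theta_x)$. Since the endpoints are affine between grid points, $E[\tilde\eta_{xw}\mid U]=\eta^\star_{xw}$. Define

$$\nu_{w\theta i}=P(\theta,A_w=i\mid W=w),\qquad n_{xw\theta i}=\nu_{w\theta i}\,E[\tilde\eta_{xw}\mid\theta,A_w=i,W=w].$$

Conditional independence given $U$ yields the three equalities in (13). Integrating $P(\theta\mid U)$ against (5) yields the inequalities.

Conversely, take a solution of (13) and write $\nu_{w\theta+}=\nu_{w\theta0}+\nu_{w\theta1}$. Since $D_{0w}(i)+D_{1w}(i)=1$, we have $\sum_\theta\nu_{w\theta+}=1$. Draw $W$ from $p$, and draw $\theta$ with $P(\theta\mid W=w)=\nu_{w\theta+}$. Given $\theta$, draw the $A_w$ independently of each other and of $W$, with $P(A_w=i\mid\theta)=\nu_{w\theta i}/\nu_{w\theta+}$. Set

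$$U=(\theta,A),\qquad \delta^\star_{x.w}=D_{xw}(A_w),\qquad \eta^\star_{xw}=n_{xw\theta A_w}/\nu_{w\theta A_w}.$$

Where a denominator is zero, use any distribution for $A_w$, or any point of $\mathcal J_{xw}(\theta_x)$. Then (2)–(4) hold. So does (5), because $P(U\mid W=w)/P(U)=\nu_{w\theta+}/Q_\theta$. The equalities in (13) give the required $\zeta$ and $\eta$.

The counts follow from $|G_x|\le2K+2$, and from $|G_x|\le4$ when the limits do not depend on $w$.

*(b)* We adapt the mixing inequalities of Günlük and Pochet (2001). Work in arm 1 and drop its index. Choose a non-empty set of levels $w_1,\dots,w_r\ne0$, and a bit $i_k$ for each. There are $3^{K-1}-1$ such choices. Order the levels so that the positive numbers $\gamma_k=H_{w_k}-L_0-\epsilon$ strictly decrease, and put $\gamma_{r+1}=0$. With $I_k=\mathbf 1(A_{w_k}=i_k)$, $u_k=H_{w_k}-z_{w_k}$ and $v=z_0-L_0$, define

$$F=v-\gamma_1+\sum_{k=1}^r\{I_ku_k+(1-I_k)(\gamma_k-\gamma_{k+1})\}.$$

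This has the form (19). Since $u_k\ge(\gamma_k-v)_+$, the $k$th summand is at least the length of $[\gamma_{k+1},\gamma_k]\cap[v,\infty)$. These lengths add up to $(\gamma_1-v)_+$, so $F\ge0$.

To obtain zeros of $F$, choose $j\le r$ and $v\in[\gamma_{j+1},\gamma_j]$, or choose $j=r+1$ and $v=0$. Set $I_k=0$ for $k<j$. Set $I_k=1$ and $u_k=(\gamma_k-v)_+$ for $k\ge j$. The other bits and the other arm are arbitrary. Each remaining $z_w$ may be any point of $[z_0,z_0+\epsilon]\cap[L_w,H_w]$, which has positive length by regularity.

If $f$ vanishes at all these points, varying the free coordinates shows that

$$f=f_0+\tau v+\sum_k\{\tau_kI_ku_k+\alpha_k(1-I_k)\}$$

for some constants. Subtracting $\tau F$, we may assume $\tau=0$. Varying $v$ in $[\gamma_{j+1},\gamma_j]$ gives $\tau_j=0$. Then $f_0+\sum_{k<j}\alpha_k=0$ for $j=1,\dots,r+1$, so $f=0$. Thus $F$ defines a facet. Different choices give different sign patterns of slopes, and hence different facets. ∎

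**Proof of Theorem 5.** Here $\kappa=\zeta$, $\omega=\eta$, $l_{xw}=0$ and $h_{xw}=1$. Therefore $a_w(x)=d_{xw}$, $\overline s_{xw}(x)=\overline o_{xw}$, $\underline s_{xw}(x)=\underline o_{xw}$ and $c_x(x,x)=C_x$. The compatibility conditions are necessary by (9) and (10).

In any model, $q_{xx}\le\min(d_{x0},d_{x1},C_x)$ and $q_{xx}=q_{x'x'}+e_x$. So $q_{xx}\le t_x$. Now $H_{xw}-\eta_{xw}=\overline s_{xw}(\{0,1\})=\overline o_{xw}+\overline s_{xw}(x')$, and (9) and (17) give

$$\overline s_{xw}(x')\ge0,\qquad \overline s_{xw}(\{0,1\})+\underline o_{xw'}\ge g_{xw}d_{xw'},\qquad \overline s_{xw}(x')+\underline o_{xw'}\ge g_{xw}(d_{xw'}-t_x).$$

Hence $\eta_{xw}\le\eta^+_{xw}$. Replacing $Y$ by $1-Y$ gives $\eta_{xw}\ge\eta^-_{xw}$.

Now assume the compatibility conditions. Since $e_{x'}=-e_x$, we have $t_x\ge0$ and $t_x-t_{x'}=e_x$. So $q_{xx}=t_x$ and $q_{xx'}=d_{x0}-t_x$ define a distribution with the right marginals. We show that with this $q$, either arm can attain both of its upper bounds.

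Fix $x$ and drop it. Put $R_w=H_w-L_w$, $r_w=d_w-t$ and $\gamma_w=R_{w'}-g_w$. By (15), $\gamma_w\ge0$ and $R_w+\gamma_w\ge R_{w'}$. In terms of the deficits $u_w=H_w-z_w$, the set $\mathcal H$ is given by

$$0\le u_w\le R_w,\qquad u_w\le u_{w'}+\gamma_{w'}\qquad(w=0,1).$$

We specify the *total* deficit in each cell, meaning the deficit multiplied by the mass of the cell.

- The cell $A_0=A_1=x$ has mass $t$. Give level $w$ the total $N_w=\min\{\overline o_w,\ R_wt,\ \overline o_{w'}+\gamma_{w'}t\}$. Comparing terms shows that $N_w\le N_{w'}+\gamma_{w'}t$, so this is feasible.
- The cell $A_w=x\ne A_{w'}$ has mass $r_w$. Give level $w$ the total $\overline o_w-N_w$. This lies in $[0,R_wr_w]$, because $\overline o_w\le R_wd_w$ and because $t\le C_x$ implies $\overline o_w-\overline o_{w'}\le R_wr_w+\gamma_{w'}t$. Give level $w'$ the deficit $u_{w'}=(u_w-\gamma_{w'})_+$. It is at most $\min(u_w,R_{w'})$, so this is feasible too.
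- In the remaining cell, set both deficits to zero.

On $\{A_w=x\}$ the total deficit at level $w$ is $\overline o_w$, so the observed distribution is reproduced. Over all cells it is

$$\overline o_w+(\overline o_{w'}-N_{w'}-\gamma_wr_{w'})_+=\max\{\overline o_w,\ \ \overline o_w-\underline o_{w'}+g_wr_{w'},\ \ g_wd_{w'}-\underline o_{w'}\},$$

where we used $\overline o_{w'}+\underline o_{w'}=R_{w'}d_{w'}$. Thus $\eta_w=\eta^+_w$ for both $w$.

The reflected construction attains both lower bounds with the same $q$. Given $q$, the two arms can be chosen separately, so both ACE endpoints are attained. Convexity of $\mathcal P$ gives the values between them. ∎

**Proof of Proposition 6.** For $\sigma=\pm1$, (3) and (4) give

$$\{\epsilon_Y-\sigma(\eta^\star_{xw}-\mu_{xw})\}\,(d_{xw}+\epsilon_X-\delta^\star_{x.w})\ge0.$$

Given $W=w$, the variable $\delta^\star_{x.w}$ has mean $d_{xw}$, and $(\eta^\star_{xw}-\mu_{xw})\delta^\star_{x.w}$ has mean zero. Averaging gives $|\eta_{xw}-\mu_{xw}|\le b_{xw}$, which proves (14).

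For sharpness, let $U=\pm1$ be uniform and independent of $W$, and put $\delta^\star_{x.w}=d_{xw}+(2x-1)\epsilon_XU$. Choose signs $\sigma_0,\sigma_1$ and set

$$\eta^\star_{xw}=\mu_{xw}+\sigma_x\begin{cases}\epsilon_Y&\text{if }(2x-1)U=-1,\\ 2b_{xw}-\epsilon_Y&\text{if }(2x-1)U=1.\end{cases}$$

Since $0\le b_{xw}\le\epsilon_Y/2$, these are probabilities and (3)–(5) hold. The condition on $\epsilon_W$ gives (2). The observed distribution is reproduced because

$$\epsilon_Y(d_{xw}-\epsilon_X)+(2b_{xw}-\epsilon_Y)(d_{xw}+\epsilon_X)=0.$$

Moreover $\eta_{xw}=\mu_{xw}+\sigma_xb_{xw}$, so the two choices with $\sigma_1=-\sigma_0$ attain the endpoints. The attainable set is convex by Theorem 4(a). The last claim follows from $2|b_{xw}-b_{x\tilde w}|\le\epsilon_Y$. ∎

**Proof of Corollary 7.** The claim about the sharp interval follows from Proposition 6. For the other claim, take $\kappa=\zeta$ and $\eta_{xw}=\omega_{xw}=\mu_x+\tau_x$ with $|\tau_x|\le\rho k$. This satisfies (6). We check the three theorems in Section 4.1 of Silva and Evans (2014).

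Their first theorem reduces to

$$|\tau_x|\le kd_{x'w},\qquad -\frac{k\mu_x}{d_{xw}+k}\le\tau_x\le\frac{k\mu_x}{d_{xw}-k},\qquad -\frac{k(1-\mu_x)}{d_{xw}-k}\le\tau_x\le\frac{k(1-\mu_x)}{d_{xw}+k}.$$

These hold because $0<d_{xw}\pm k\le1$.

When $\omega_{x0}=\omega_{x1}$, each inequality of their second theorem is either trivial or an inequality of the first, weakened by a non-negative multiple of $\epsilon_W$.

In their third theorem, the slack of each inequality at $\tau=0$ is affine in $(d_{x0},d_{x1})$. At each corner of $[0,1]^2$ it equals $\mu_i-\underline L$ or $\bar U-\mu_i$ for some $i$, possibly plus $2\epsilon_W$. Here $\underline L=\min_i\mu_i-k$ and $\bar U=\max_i\mu_i+k$ are their constants. The slack is therefore at least $k$. Moving from $0$ to $\tau$ changes it by at most $|\tau_x|\le k$.

Their constraints thus allow every ACE in $\mu_1-\mu_0\pm2\rho k$. ∎
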